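# WEIGHTED KERNEL REGRESSION IN SEVERAL VARIABLES: A DIMENSION THRESHOLD FOR SLOWLY VARYING WEIGHTS

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: bias reduction; fixed design; gradient flow; kernel regression; rates of convergence.

## ABSTRACT

We ask whether observation weights improve the rate of the Nadaraya-Watson estimator for every smooth regression function. We use a regular fixed design, a radial kernel, the *IMSE* over an interior cube, and weights that vary slowly on the scale of the bandwidth. The answer depends on the number $d$ of covariates. For $d=2$, weights computed from the data improve the classical rate $n^{-2/3}$ to $n^{-5/7+\varepsilon}$ for all sufficiently smooth functions, whatever their critical points. Nonrandom weights cannot guarantee an exponent above $5/7$. For $d\ge3$, there is a $C^\infty$ function for which no nonrandom weights improve the classical exponent $4/(d+4)$, even if they are chosen knowing the function. For the Gaussian kernel, both lower bounds extend to weights whose ratios within a window are merely bounded.

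## 1. INTRODUCTION

The Nadaraya-Watson (NW) and Gasser-Müller (GM) estimators are local averages, and they remain so when every observation receives an additional positive weight. For one covariate, Delicado and del Río (1997) showed that a weight function $w$ changes the asymptotic bias but not the asymptotic variance. They noted that, for a regression curve $g$ and a design density $f$, the choice $wf\propto(g')^{-1/2}$ would cancel the bias of order $h^2$. This weight is infinite at the critical points of $g$, so it does not tell us whether weighting gives a better rate for every smooth function.

Hall and Turlach (1999) used weights to reduce bias from order $h^2$ to order $h^4$. Higher orders were obtained for densities by Doosti and Hall (2016), and were studied by Boroumand et al. (2021) for a univariate regression smoother that is not renormalized after weighting. In several variables, Yoon et al. (2023) derived the differential equation of the ideal weight for ratios of kernel density estimators, and solved it explicitly in a Gaussian model. The same type of equation arises in conductivity theory, where Briane et al. (2014) solve it along the gradient flow when there are no critical points. These works do not give the best rate that a weighted average can guarantee in several variables.

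We study that rate for weights that vary slowly on the scale of the bandwidth. Section 2 defines the estimator and the conditions on the weights. Section 3 shows that with two covariates the best guaranteed exponent is $5/7$. Section 4 shows that with three or more covariates nonrandom weights cannot guarantee any gain in the exponent. The difference arises because gradient trajectories can mix chaotically in space but not in the plane. Section 5 treats the GM estimator, and the proofs are in the Appendix.

The model is $Y_i=g(x_i)+e_i$, $i=1,\dots,n$, with $x_i\in U=[0,1]^d$ and $d\ge2$. The errors are independent, with mean zero and variance $\sigma^2(x_i)$, where $\sigma^2$ is continuous and positive. The design is regular: for a positive Lipschitz density $f$, there is a partition of $U$ into sets $A_i\ni x_i$ of diameter $\mathrm O(n^{-1/d})$ with $\int_{A_i}f=1/n$.

The kernel $K$ is a radially symmetric Lipschitz density, either supported in the unit ball or standard Gaussian. We leave boundary effects aside and integrate the error over $Q=[1/4,3/4]^d$.

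We write $\|\cdot\|_A$ for the norm of $L^2(A)$. The class $\mathcal G(s,M)$ consists of the $C^s$ functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,s$ are bounded by $M$. The letters $c,C$ denote positive constants that do not depend on $n$.

## 2. WEIGHTED NW ESTIMATORS

With $K_h(z)=h^{-d}K(z/h)$, the estimator is

$$\hat g(x)=\frac{\sum_i w(x_i)K_h(x-x_i)Y_i}{\sum_i w(x_i)K_h(x-x_i)} .$$

Its bias is $b=E\hat g-g$, and $IMSE=E\|\hat g-g\|_Q^2$. We always assume that $h\to0$ and $nh^d\to\infty$.

Unless stated otherwise, $w:U\to(0,\infty)$ is nonrandom. It may depend on $n$, $f$ and $g$, and it need not be continuous. Put

$$\operatorname{osc}(w,h)=\sup\{\log(w(x)/w(y)):\ x,y\in U,\ |x-y|\le h\}.$$

We consider two conditions:

**(A)** $\operatorname{osc}(w,h)\to0$. We call such weights slowly varying.

**(B)** $K$ is Gaussian and $\operatorname{osc}(w,h)$ is bounded.

The bias is governed by the expression

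$$L_g\phi=\nabla g\cdot\nabla\phi+\tfrac12\Delta g .$$

**Proposition 1** *(i) Under (A) or (B), $V(\hat g(x))$ is of exact order $(nh^d)^{-1}$, uniformly on $Q$. Under (A) it is equivalent to $\sigma^2(x)\int K^2/(nh^df(x))$.*

*(ii) Let $g\in\mathcal G(3,M)$ and $w=e^\phi/f$, where $\phi\in C^1(\mathbb R^d)$ and $h|\nabla\phi|\le1$. Then, with $C$ independent of $\phi$,*

$$\|b\|_Q\le C\left(h^2\|L_g\phi\|_U+h^3\|\nabla\phi\|_U+h^3+n^{-1/d}\right).$$

The leading term can always be made small.

**Proposition 2** *For every $g\in\mathcal G(3,M)$, $\inf_{\phi\in C^1}\|L_g\phi\|_U=0$. If $d\le3$, there are bandwidths and weights satisfying (A) for which $IMSE=\mathrm o(n^{-4/(d+4)})$.*

REMARKS:

1) Condition (A) preserves the feature that motivates weighting, namely an unchanged asymptotic variance. It holds for every fixed continuous positive weight, and for every sequence with $h\sup|\nabla\log w|\to0$.

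2) Minimizing the usual asymptotic *IMSE* over all weights gives the value zero. The relevant question is therefore the exponent of $n$.

3) The restriction $d\le3$ only serves to make the discretization error $n^{-1/d}$ negligible.

## 3. TWO COVARIATES

In the plane the gain is a fixed power of $n$.

**Theorem 1** *Let $d=2$. For every $\varepsilon>0$ there is an integer $s$ such that (i) and (ii) hold for every $M$, with $h=n^{-1/7}$ and $n$ large.*

*(i) Each $g\in\mathcal G(s,M)$ admits weights satisfying (A) for which*

$$IMSE\le Cn^{-5/7+\varepsilon},$$

*with $C$ independent of $g$.*

*(ii) The same bound holds, uniformly on $\mathcal G(s,M)$, for weights that satisfy (A) and are computed from $Y_1,\dots,Y_n$, the design, $\varepsilon$ and $M$.*

*(iii) If $g(x)$ is a nonzero multiple of $(x^{(1)}-1/2)^2$ on $U$, where $x^{(1)}$ is the first coordinate, then all bandwidths and nonrandom weights satisfying (A) or (B) give $IMSE\ge cn^{-5/7}$ for large $n$.*

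REMARKS:

1) Nothing is assumed about the critical points of $g$. They may be degenerate, infinite in number, or fill curves and regions.

2) The equation $L_g\phi=0$ asks for a gradient field with a prescribed component along $\nabla g$. We first build a field that has nearly this component and whose curl has small total mass. We then remove the curl by transporting it along gradient trajectories. This second step is special to the plane.

3) The theorem concerns what a positive weighted average can achieve. Other estimators attain faster rates on $\mathcal G(s,M)$ (Stone, 1982).

## 4. THREE OR MORE COVARIATES

From dimension three on, no gain in the exponent can be guaranteed.

**Theorem 2** *Let $d\ge3$. There is a compactly supported $g\in C^\infty(\mathbb R^d)$ with the following property. For all bandwidths and nonrandom weights satisfying (A) or (B), every $\varepsilon>0$ and all large $n$,*

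$$\|b\|_Q\ge h^{2+\varepsilon},\qquad IMSE\ge n^{-4/(d+4)-\varepsilon}.$$

*The function $g$ does not depend on the kernel or on the design.*

REMARKS:

1) Let $\rho_d$ be the supremum of the $\rho$ such that every smooth $g$ admits bandwidths and nonrandom weights satisfying (A) with $IMSE=\mathrm O(n^{-\rho})$. Our results give

$$\rho_2=\frac57,\qquad \rho_3=\frac47,\qquad \rho_d\le\frac4{d+4}\quad(d\ge4).$$

2) Every class $\mathcal G(s,M)$ contains a nonzero multiple of $g$. Hence no degree of smoothness improves the worst-case exponent. Gains for particular functions are not excluded.

3) The gradient flow of $g$ contains long repetitions of horseshoe maps (Smale, 1967). Two trajectories can start within one window, separate, and end within one window, having accumulated different integrals of $\Delta g$. A single weight cannot compensate for both. This is the type of obstruction studied by Livšic (1971). We make it occur on sets large enough to affect an integrated error.

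4) Under (B) the weights distort the kernel within each window, and the bias is no longer described by $L_g\log(wf)$. We recover that description by smoothing the weights with a Gaussian of half the variance of $K_h$.

5) The lower bounds do not cover weights that depend on the responses being averaged. We leave open whether Theorem 2 holds for nonrandom weights outside (A) and (B).

## 5. WEIGHTED GM ESTIMATORS

The multivariate weighted GM estimator is

$$\hat g_{GM}(x)=\frac{\sum_iY_i\int_{A_i}w(y)K_h(x-y)\,dy}{\int_Uw(y)K_h(x-y)\,dy}.$$

It has the same threshold.

**Proposition 3** *Parts (i) and (iii) of Theorem 1 hold for $\hat g_{GM}$. So does the IMSE bound of Theorem 2 when $d=3$.*

## APPENDIX: PROOFS

Let $\mu=n^{-1}\sum_iw(x_i)\delta_{x_i}$. For a function $P$ on $\mathbb R^d$, put

$$[P](x)=h^{-d}\int P\left(\frac{x-y}h\right)d\mu(y).$$

Writing $K(z)=K_0(|z|)$, define $\tilde K(z)=\int_{|z|}^\infty tK_0(t)\,dt$. Differentiation and integration by parts give

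$$\nabla\tilde K=-zK,\qquad \int zz^{\mathrm T}K=I\int\tilde K. \tag{1}$$

**Lemma 1** *Assume $\operatorname{osc}(w,h)\le\Lambda$. For large $n$, uniformly in $x\in Q$:*

*(i) if $|P(z)|\le e^{-c|z|^2}$, then $|[P](x)|\le Cw(x)$, where $C$ depends on $P$ only through $c$;*

*(ii) if $P\ge0$ is continuous and not identically zero, then $[P](x)\ge c_Pw(x)$ with $c_P>0$;*

*(iii) if $P$ is continuous and as in (i), and (A) holds, then $[P](x)=w(x)\left(f(x)\int P+\mathrm o(1)\right)$.*

*Proof.* We have

$$\frac{[P](x)}{w(x)}=\sum_i\int_{A_i}\frac{w(x_i)}{w(x)}\,h^{-d}P\left(\frac{x-x_i}h\right)f(y)\,dy .$$

The sets $A_i$ have diameter $\mathrm o(h)$, and

$$|\log(w(x_i)/w(x))|\le\operatorname{osc}(w,h)\,(1+|x-x_i|/h).$$

This gives (i), and (iii) follows by dominated convergence. For (ii), keep only the terms for which $(x-x_i)/h$ lies in a fixed ball where $P$ is bounded away from zero. □

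**Proof of Proposition 1.**

Part (i) follows from Lemma 1, applied to $K$ with weight $w$ and to $K^2$ with weight $w^2\sigma^2$.

For (ii), let $p=e^\phi$, so that $p(x+hz)\le e^{|z|}p(x)$. The function

$$y\longmapsto p(y)K_h(x-y)(g(y)-g(x))$$

and its gradient are bounded by $Cp(x)h^{-d}e^{-|x-y|^2/(4h^2)}$. Also $1/(nf(x_i))=|A_i|(1+\mathrm O(n^{-1/d}))$, and $[K]\ge cp$ on $Q$. Replacing the sum by an integral, we obtain

$$|b(x)|\le C\left(\frac{|J(x)|}{p(x)}+n^{-1/d}+h^3\right),\qquad J(x)=\int K(z)p(y)(g(y)-g(x))\,dz,$$

where $y=x+hz$. By Taylor's formula, (1) and integration by parts,

$$\frac{J(x)}{h^2}=\int\tilde K(z)p(y)\,\nabla g(x)\cdot\nabla\phi(y)\,dz+\frac12\int K(z)p(y)\,z^{\mathrm T}D^2g(x)z\,dz+\mathrm O(hp(x)).$$

In the first integral substitute

$$\nabla g(x)\cdot\nabla\phi(y)=L_g\phi(y)-\tfrac12\Delta g(x)+\mathrm O\big(h|z|(1+|\nabla\phi(y)|)\big).$$

By (1), the terms in $\Delta g(x)$ and $D^2g(x)$ cancel when $p(y)$ is replaced by $p(x)$. Bounding $p(y)-p(x)$ along the segment from $x$ to $y$ gives

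$$\frac{|J(x)|}{h^2p(x)}\le Ch+C\int e^{-|z|^2/4}\left(|L_g\phi(y)|+h|\nabla\phi(y)|+h\int_0^1|\nabla\phi(x+thz)|\,dt\right)dz .$$

The region $h|z|>1/4$ contributes $\mathrm O(h)$. On the rest, the segment lies in $U$, and Minkowski's inequality finishes the proof. □

**Proof of Proposition 2.**

Modify $g$ outside $U$ so that it has compact support, and let $\Phi_t$ be the flow of $\nabla g$. Since $\Delta g=0$ almost everywhere on $\{\nabla g=0\}$, we can approximate $\Delta g/2$ in $L^2$ by a smooth $F$ with compact support in $\{\nabla g\ne0\}$. For $\phi=-\int_0^TF\circ\Phi_{-t}\,dt$,

$$L_g\phi=\tfrac12\Delta g-F+F\circ\Phi_{-T}.$$

Along a trajectory, $|\nabla g|^2$ is integrable and uniformly continuous, so it tends to zero. Thus $F\circ\Phi_{-T}\to0$ pointwise and boundedly as $T\to\infty$. This proves the first assertion.

For such a fixed $\phi$, $d\le3$ and $h=\lambda n^{-1/(d+4)}$, Proposition 1 gives

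$$\limsup n^{4/(d+4)}IMSE\le C\left(\lambda^4\|L_g\phi\|_U^2+\lambda^{-d}\right).$$

The right side can be made arbitrarily small, and a sufficiently slow diagonal sequence satisfies (A). □

The next three lemmas prepare the proof of Theorem 1. They combine piecewise polynomial approximation with semialgebraic bounds, in the manner of Yomdin and Comte (2004).

Call a set *tame* if it is described by a bounded number of polynomial equations and inequalities of bounded degree, with arbitrary real coefficients. A function is tame if its graph is. We use the following standard facts, in which no bound depends on the coefficients (Bochnak et al., 1998; van den Dries, 1998).

(S1) Sets and functions defined from tame ones by a fixed first-order formula are tame. This covers derivatives, interiors, fibres and lexicographically first minimizers.

(S2) A tame set has a bounded number of connected components. A tame function of one variable is $C^1$ and monotone between a bounded number of points. The boundary of a tame planar set lies in the zero set of a nonzero polynomial of bounded degree.

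(S3) Up to a null set, a bounded tame planar set is a disjoint union of a bounded number of cells $\{u_0<u<u_1,\ \alpha(u)<v<\beta(u)\}$, with $\alpha<\beta$ tame and $C^2$.

**Lemma 2** *Fix $\gamma>0$. Let $S$ be an open square of side at most 1, and let $P$ be a polynomial with $|\Delta P|\le M$ on $S$. For small $h$ there is a $C^1$ vector field $B$, compactly supported in $S$, such that*

$$\|B\cdot\nabla P-\Delta P\|_S^2\le Ch,\qquad \int|\operatorname{curl}B|\le Ch^{-\gamma},\qquad \int_D|B|\le Ch^{-\gamma}r$$

*for every disc $D$ of radius $r$. The constant depends only on $\gamma$, $M$ and the degree of $P$.*

*Proof.* Let $\tau=h^\gamma$ and $R_0=S\cap\{|\Delta P|>h\}$. On a cell $V\subset R_0$, use the coordinates of Rosenblatt (1952):

$$s_1=\frac1{|V|}\int_{u_0}^u(\beta-\alpha),\qquad s_2=\frac{v-\alpha(u)}{\beta(u)-\alpha(u)} .$$

They define a $C^2$ diffeomorphism of $V$ onto $(0,1)^2$ with constant Jacobian. Although $s_1$ need not be tame, the gradients and level curves of both coordinates are tame. Hence $a_j=\nabla P\cdot\nabla s_j$ is tame. Because the Jacobian is constant,

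$$\Delta P=\frac{\partial a_1}{\partial s_1}+\frac{\partial a_2}{\partial s_2}.$$

Let $V^0$ be the part of $V$ where $\max(|a_1|,|a_2|)\le\tau|\Delta P|$. At each point of $V^0$ there is a $j$ with

$$\left|\frac{\partial a_j}{\partial s_j}\right|\ge\frac{|\Delta P|}2\ge\frac{\tau h+|a_j|}{4\tau},\qquad |a_j|\le\tau M. \tag{2}$$

With the other coordinate fixed, $a_j$ has a bounded number of intervals of monotonicity in $s_j$, by (S2). In each of them, the set where (2) holds has length at most

$$4\tau\int_{-\tau M}^{\tau M}\frac{da}{\tau h+|a|}=8\tau\log(1+M/h).$$

Therefore $|V^0|\le C\tau\log(1/h)\,|V|$.

Now iterate. Decompose $R_l$ into cells by (S3), and let $R_{l+1}$ be the union of the sets $V^0$. After a fixed number $m>1/\gamma$ of steps, all the sets are still tame, and

$$|R_m|\le C(\tau\log(1/h))^m\le Ch.$$

Up to a null set, $R_0\setminus R_m$ is a disjoint union of a bounded number of open tame sets $W$. Each $W$ lies in one of the cells used, and satisfies $|a_j|>\tau|\Delta P|$ for one coordinate $s_j$ of that cell.

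For each $W$ we need a cutoff. Take a nonzero polynomial $Z$ of bounded degree that vanishes on $\partial W$. Let $\vartheta$ be a fixed nondecreasing $C^1$ piecewise polynomial, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Then $\chi=\vartheta(Z^2/\xi)1_W$ is tame, $C^1$ and compactly supported in $W$. For small $\xi>0$, it equals 1 on $W$ outside a set of area at most $h$. Put

$$c_W=\chi\,\frac{\Delta P}{a_j},\qquad B=\sum_Wc_W\nabla s_j .$$

Then $|c_W|\le1/\tau$, and $B\cdot\nabla P=\chi\Delta P$ on $W$. This gives the first bound.

The curl of $c_W\nabla s_j$ is the Jacobian of the map $(c_W,s_j)$, whose range lies in $[-1/\tau,1/\tau]\times[0,1]$. Its fibres are tame, so they have a bounded number of isolated points. The area formula gives the second bound.

Finally, on every horizontal or vertical line, $s_j$ takes values in $[0,1]$ and has a bounded number of intervals of monotonicity. Hence $\int_{D\cap W}|\nabla s_j|\le Cr$, which gives the third bound. □

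The length estimate in the next lemma, and the use of piecewise gradient paths, come from D'Acunto and Kurdyka (2021).

**Lemma 3** *Let $G\in C^2(\mathbb R^2)$ be a polynomial of bounded degree on each square of a grid of mesh $\delta\le1$, and let $G(x)\to\infty$ as $|x|\to\infty$. Suppose that its critical points are nondegenerate and lie in $\Omega=[-2,3]^2$, and that $\{G\le\max_\Omega G\}$ lies in a fixed disc $D_0$.*

*Then there are a point $p_0$ and paths $\Sigma_x\subset D_0$ from $x\in U$ to $p_0$, measurable in $x$ and tangent to $\nabla G$ except at finitely many points. The length of $\Sigma_x$ inside any disc of radius $r$ is at most $C\delta^{-4}r$.*

*Proof.* By (S2) there are $\mathrm O(\delta^{-2})$ critical points. The descending trajectory from any $x$ converges to one of them, say $\pi(x)$. Form the graph whose vertices are the critical points and whose edges are the trajectories joining them. We claim that it is connected.

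Let $E_p$ be the closure of $\pi^{-1}(p)$, and let $x\in E_p$. By invariance, $q=\pi(x)\in E_p$. Suppose $q\ne p$, and take a small closed disc about $q$ containing no other critical point. Points of $\pi^{-1}(p)$ that tend to $q$ leave this disc after times that tend to infinity. A limit $x'\in E_p$ of their first exit points has its ascending trajectory inside the disc, so that trajectory converges to $q$. Thus an edge joins $q$ to $\pi(x')\in E_p$, where $G$ is smaller. Repeating the argument, we reach $p$.

It follows that for each component $\mathcal C$ of the graph, $\pi^{-1}(\mathcal C)=\bigcup_{p\in\mathcal C}E_p$ is closed. These finitely many sets partition the plane, so there is only one component.

Fix a vertex $p_0$. Let $\Sigma_x$ descend to $\pi(x)$ and then follow a fixed simple path of the graph to $p_0$. It consists of $\mathrm O(\delta^{-2})$ trajectories. They lie in $D_0$, which meets $\mathrm O(\delta^{-2})$ grid squares.

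It remains to show that one trajectory has length at most $Cr$ in the intersection $Z$ of a closed grid square and a closed disc of radius $r$. For $t\in G(Z)$, let $m(t)$ be the lexicographically first minimizer of $|\nabla G|$ on $Z\cap\{G=t\}$. It is tame, so $\int|m'|\le Cr$ by (S2). Differentiating $G(m(t))=t$ gives $1\le|\nabla G(m(t))|\,|m'(t)|$ for all but finitely many $t$. A trajectory parametrized by $t=G$ therefore has speed $1/|\nabla G|\le|m'(t)|$ while it is in $Z$. □

**Lemma 4** *Let $d=2$, $0<\gamma<1/22$, $s\ge3+3/\gamma$ and $g\in\mathcal G(s,M)$. For small $h$ there is $\phi\in C^\infty(\mathbb R^2)$ such that, with constants independent of $g$,*

$$\|L_g\phi\|_U^2+h^2\|\nabla\phi\|_U^2\le Ch^{1-22\gamma},\qquad h^j|D^j\phi|\le C_jh^{\gamma j}\quad(j\ge1).$$

*Proof.* Using a fixed cutoff, modify $g$ outside $U$ so that $g(x)=|x|^2$ outside $[-1,2]^2$. Let $\delta=1/\lceil h^{-\gamma}\rceil$. Glue the Taylor polynomials of $g$ of degree $s-1$ at the nodes of $\delta\mathbb Z^2$, using the partition of unity by tensor quartic B-splines on this grid. The result is a $C^3$ piecewise polynomial, within $C\delta^{s-3}\le Ch^3$ of $g$ in the $C^3$ norm.

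By Sard's theorem, we can add a linear function of slope at most $h^3$ so that all critical points become nondegenerate. The resulting function $G$ satisfies the assumptions of Lemma 3.

Let $B$ be the sum of the fields given by Lemma 2 for $G$ on the $\delta^{-2}$ grid squares of $U$. Then

$$\|B\cdot\nabla G-1_U\Delta G\|_{\mathbb R^2}^2\le Ch^{1-2\gamma},\qquad\int|\operatorname{curl}B|\le Ch^{-3\gamma},\qquad\int\operatorname{curl}B=0. \tag{3}$$

Let $T_x$ be the vector measure given by the unit tangent times arc length along $\Sigma_x$. Its divergence is the unit mass at $x$ minus the unit mass at $p_0$. Hence

$$T=\int T_x\operatorname{curl}B(x)\,dx$$

satisfies $\operatorname{div}T=\operatorname{curl}B$. With $T^\perp=(-T_2,T_1)$, define

$$\nu=-\tfrac12\left(B\,dx-T^\perp\right).$$

Since $\operatorname{curl}T^\perp=\operatorname{div}T$, the measure $\nu$ has zero curl. Since each $T_x$ is parallel to $\nabla G$,

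$$\nabla G\cdot\nu=-\tfrac12(B\cdot\nabla G)\,dx. \tag{4}$$

By Lemmas 2 and 3, $\nu$ is supported in a fixed disc, and $|\nu|(D)\le Ch^{-7\gamma}r$ for every disc $D$ of radius $r$.

Now take $r=h^{1-8\gamma}$, and let $\omega_r$ be a standard smooth mollifier supported in the disc of radius $r$. The field $\omega_r*\nu$ is smooth and has zero curl, so it equals $\nabla\phi$ for some $\phi$. The bound on $|\nu|(D)$ gives $|D^j\phi|\le C_jh^{-7\gamma}r^{-j}$, which implies the second assertion.

Put $q=r\,\omega_r*|\nu|$. Then $q\le Ch^{-7\gamma}$ and $\int q\le Ch^{-7\gamma}r$, so

$$\int q^2\le Ch^{1-22\gamma}.$$

We have $h|\nabla\phi|\le q$. As $\nabla G$ is Lipschitz, (4) gives

$$\left|\nabla G\cdot\nabla\phi+\tfrac12\,\omega_r*(B\cdot\nabla G)\right|\le Cq .$$

As $\Delta G$ is bounded and Lipschitz, $\|\omega_r*(1_U\Delta G)-\Delta G\|_U^2\le Cr$. Together with (3), this proves the first assertion with $G$ in place of $g$. Finally, $|L_g\phi-L_G\phi|\le Ch^2$ on $U$. □

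**Proof of Theorem 1.**

(i) Take $\gamma=\min(\varepsilon/4,1/23)$, take $s$ and $\phi$ from Lemma 4, and let $w=e^\phi/f$. Then $\operatorname{osc}(w,h)\le Ch^\gamma$, and Proposition 1 gives

$$IMSE\le C\left(h^{5-22\gamma}+\frac1n+\frac1{nh^2}\right)\le Cn^{-5/7+\varepsilon}.$$

(ii) Divide $U$ into squares of side $\ell\asymp n^{-1/14}$. On each square, project $\sum_iY_i1_{A_i}$ in $L^2$ onto the polynomials of degree at most 4, and call the result $\tilde g$. Its bias is uniformly $\mathrm O(\ell^5+n^{-1/2})$. Each of its $\mathrm O(\ell^{-2})$ rescaled coefficients has variance $\mathrm O(1/(n\ell^2))$. Hence

$$E\sup_U|\tilde g-g|^2\le C\left(\ell^{10}+\frac1{n\ell^4}\right)\le Cn^{-5/7}.$$

Fix a finite $1/n$-net of $\mathcal G(s,M)$ for the supremum norm on $U$. Let $g^*$ be its member closest to $\tilde g$, and use the weight $w=e^\phi/f$ that part (i) assigns to $g^*$. If $S_w$ denotes the weighted averaging operator, then

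$$\hat g-g=(S_wg^*-g^*)+(S_w-I)(g-g^*)+S_we .$$

The first term obeys the deterministic bias bound of part (i). The second is at most $4\sup_U|\tilde g-g|+2/n$ in absolute value.

For the third, put $z_i=(x_i-x)/h$. By Lemma 4, the derivatives of order $j$ of $z\mapsto e^{\phi(x+hz)-\phi(x)}$ are bounded by $C_jh^{\gamma j}e^{|z|}$. A Taylor expansion of fixed order $m\ge3/\gamma$ gives

$$|S_we(x)|\le C\sum_{|\alpha|<m}\left|\frac1n\sum_i\frac{z_i^\alpha K_h(x-x_i)e_i}{f(x_i)}\right|+\frac{Ch^3}n\sum_i|z_i|^me^{|z_i|}K_h(x-x_i)|e_i| .$$

The right side does not involve $g^*$, and its second moment is $\mathrm O((nh^2)^{-1}+h^6)$. This proves (ii).

(iii) We may take the multiple to be 1. Put $t=x^{(1)}-1/2$. From $(a+t)^2\ge a^2/2-t^2$ and Lemma 1,

$$b(x)\ge\frac{h^2}2\,\frac{[(z^{(1)})^2K](x)}{[K](x)}-2t^2\ge ch^2-2t^2 .$$

Thus $\|b\|_Q^2\ge ch^5$, and $IMSE\ge c(h^5+(nh^2)^{-1})\ge cn^{-5/7}$. □

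For Theorem 2, we first show that a small bias yields an approximate solution of $L_g\psi=0$. Let $Q'=[1/3,2/3]^d$. For matrices, $H:H'=\sum H_{ij}H'_{ij}$, and $|H|$ is the corresponding norm.

**Lemma 5** *Let $g\in\mathcal G(3,M)$ and assume (A) or (B). For each $\eta>0$ and all large $n$ there is $\psi\in C^1(Q')$ with $|\nabla\psi|\le C_\eta/h$ and*

$$\int_{Q'}\left(|L_g\psi|-\eta|D^2g|\right)_+\le C_\eta\left(h^{-2}\|b\|_Q+h\right).$$

*Proof.* Write $H=D^2g(x)$, and define on $\mathbb R^d$

$$R(x)=\int K_h(x-y)(g(y)-g(x))\,d\mu(y).$$

On $Q$ we have $R=b\,[K]$.

*Case (A).* Let $v=[\tilde K]$. Taylor's formula, (1) and Lemma 1 give

$$h^{-2}R=\nabla g\cdot\nabla v+\tfrac12H:[zz^{\mathrm T}K]+\mathrm O(hw),\qquad [zz^{\mathrm T}K]=vI+\mathrm o(w).$$

Both $v$ and $[K]$ are of exact order $w$, and $|\nabla v|\le Cw/h$. Hence $\psi=\log v$ satisfies

$$|L_g\psi|\le Ch^{-2}|b|+\mathrm o(1)|H|+Ch,$$

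which proves this case.

*Case (B).* Let $\zeta$ be a polynomial times the Gaussian density $K$, to be chosen below. Put $\kappa=\zeta*K$ and $v=[\kappa]$. For $y=x-hz$ and $x'=y+hz'$,

$$g(y)-g(x')=-h\nabla g(x)\cdot z'+h^2\left(z^{\mathrm T}Hz'-\tfrac12z'^{\mathrm T}Hz'\right)+\mathrm O\left(h^3(|z|+|z'|)^3\right).$$

Multiply by $h^{-d}\zeta(z-z')K(z')$, and integrate with respect to $z'$ and then $\mu$. Since $zK=-\nabla K$ and $zz^{\mathrm T}K=D^2K+KI$, we obtain

$$h^{-2}\,\zeta_h*R=\nabla g\cdot\nabla v+\tfrac12v\,\Delta g-H:[\Xi]+\mathrm O(hw), \tag{5}$$

where $\zeta_h=h^{-d}\zeta(\cdot/h)$ and

$$\Xi=z\,\nabla\kappa^{\mathrm T}+\tfrac12D^2\kappa+\kappa I .$$

Let $k_t(z)=(2\pi t)^{-d/2}e^{-|z|^2/(2t)}$. A direct calculation shows that $\Xi=0$ when $\kappa=k_{1/2}$. To approximate this choice, take

$$\zeta=\sum_{j=0}^m\frac{(-3/2)^j}{j!}\,\partial_t^jk_t\Big|_{t=1}.$$

Then $\kappa$ is the Taylor polynomial of $t\mapsto k_t$ about $t=2$, evaluated at $t=1/2$. On the complex circle $|t-2|=7/4$ we have $\operatorname{Re}(1/t)\ge4/15$. Cauchy's estimates, applied to $k_t$ and its first two derivatives in $z$, give

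$$|\kappa-k_{1/2}|+|\Xi|\le C(6/7)^me^{-|z|^2/8}$$

with $C$ independent of $m$. By Lemma 1 we can therefore fix $m$ so large that $v\ge cw$ and $|[\Xi]|\le\eta v$ on $Q$. Let $\psi=\log v$. Then $|\nabla\psi|\le C_\eta/h$.

It remains to bound $\zeta_h*R$ at $x\in Q'$. Since $|R|\le C[K]$ everywhere, the part of the convolution with $h|z|>1/12$ is at most

$$Ch^3\,[(|z|^3|\zeta|)*K](x)\le Ch^3w(x).$$

In the remaining part, $x-hz\in Q$. If $\Lambda$ bounds $\operatorname{osc}(w,h)$, Lemma 1 bounds that part by

$$Cw(x)\int_{h|z|\le1/12}|\zeta(z)|\,e^{\Lambda|z|}\,|b(x-hz)|\,dz .$$

Divide (5) by $v$ and integrate over $Q'$ to finish the proof. □

In the next lemma, $(x,y,z)$ are the coordinates of $\mathbb R^3$.

**Lemma 6** *Let $0<\theta\le1/4$. There are $\eta>0$ and $\Gamma\in C^\infty(\mathbb R^3)$, with bounded derivatives of every positive order, such that the following holds for all large $N$. If $\psi$ is $C^1$ on $\Pi_N=[0,1]^2\times[0,6N]$ and $|\nabla\psi|\le2^N$, then*

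$$\int_{\Pi_N}\left(|L_\Gamma\psi|-\eta|D^2\Gamma|\right)_+\ge e^{-12\theta N}.$$

*Proof.* *Step 1: affine maps as gradient flows.* Let $\mathcal A$ be an increasing affine map from a closed interval $I\subset[0,1]$ into $[0,1]$. Let $\vartheta$ increase smoothly from 0 to 1 on $[0,1]$ and be constant near both ends. The curves

$$z\longmapsto x+\vartheta(z)(\mathcal Ax-x),\qquad x\in I,$$

are disjoint and stay in $[0,1]$. They solve an equation $dx/dz=F(x,z)$, where $F$ is smooth and may be taken with compact support in $\mathbb R\times(0,1)$.

The orthogonal curves solve $dz/dx=-F(x,z)$. Let $G(x,z)$ be the height, at $x=-\infty$, of the orthogonal curve through $(x,z)$. Then $G$ is smooth, $G_z>0$, and $G=z$ near $z=0$ and $z=1$. Moreover $\nabla G=G_z\,(F,1)$. Thus the gradient flow of $G$ carries $(x,0)$ to $(\mathcal Ax,1)$ for $x\in I$.

*Step 2: the horseshoe.* Let $a=(1-\theta)/2$ and

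$$I_0=J_0=[0,a],\qquad I_1=[1-a,1],\qquad J_1=[1-a(1-\theta),1].$$

For $i=0,1$, let $G_i$ and $\bar G_i$ be the functions of Step 1 for the affine bijections $[0,1]\to J_i$ and $I_i\to[0,1]$. Let $\chi$ be smooth, equal to 1 near $(-\infty,a]$ and to 0 near $[1-a,\infty)$. Define

$$\Gamma=\begin{cases}\chi(x)G_0(y,z)+(1-\chi(x))G_1(y,z),&0\le z\le1,\\ 1+\chi(y)\bar G_0(x,z-1)+(1-\chi(y))\bar G_1(x,z-1),&1\le z\le2,\end{cases}$$

and extend by $\Gamma(x,y,z+2)=\Gamma(x,y,z)+2$. This function is smooth, because it equals $z$ near integer heights.

Between heights $2k$ and $2k+2$, its gradient flow maps $I_i\times[0,1]$ onto $[0,1]\times J_i$, affinely in each coordinate. These trajectories stay over $[0,1]^2$ and take bounded time. The velocity at both ends is $(0,0,1)$, so Liouville's formula gives, along each of them,

$$\int\Delta\Gamma\,dt=\log\frac{|J_i|}{|I_i|}=i\log(1-\theta). \tag{6}$$

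Let $\mathcal E$ be the integrand in the statement. For $p\in(I_0\cup I_1)\times[0,1]$, let $r_k(p)$ be the time integral of $\mathcal E$ along the trajectory from $(p,2k)$ to height $2k+2$. The flow coordinates $(p,t)$ are injective and have Jacobian bounded below. Therefore

$$\sum_{k<3N}\int r_k(p)\,dp\le C\int_{\Pi_N}\mathcal E . \tag{7}$$

Here and below $C$ depends only on $\theta$.

Consider a trajectory through points $(p_k,2k)$, $0\le k\le3N$, where $p_k=(x_k,y_k)$ and $x_k\in I_{i_k}$ for $k<3N$. Integrating $L_\Gamma\psi$ along it and using (6),

$$\left|\psi(p_{3N},6N)-\psi(p_0,0)+\tfrac12\log(1-\theta)\sum_ki_k\right|\le C\eta N+\sum_kr_k(p_k). \tag{8}$$

*Step 3: two random trajectories.* Each choice of symbols $i_0,\dots,i_{3N-1}$ and of $(x_{3N},y_0)\in[0,1]^2$ determines exactly one such trajectory. For the first trajectory, take $(x_{3N},y_0)$ uniform and, independently, take independent fair symbols. For the second, keep $(x_{3N},y_0)$, the first $N$ symbols and the last $N$ symbols. Redraw the middle $N$ symbols independently, with probability $(1+\theta)/2$ for the value 1.

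The two initial points differ by at most $2^{-N}$, and so do the two final points. The terms involving $\psi$ in (8) therefore differ by at most 2. The expectations of $\sum i_k$ differ by $N\theta/2$.

Given all the symbols, $p_k$ is uniform on a rectangle of area at least $((1-\theta)^2/2)^{3N}$. Different symbol sequences give disjoint rectangles. For either trajectory, the density of $p_k$ is thus at most

$$\left(\frac{1+\theta}{(1-\theta)^2}\right)^{3N}\le e^{12\theta N}.$$

Compare the two instances of (8), take expectations and use (7). Since $|\log(1-\theta)|\ge\theta$,

$$\frac{N\theta^2}4\le2+C\eta N+Ce^{12\theta N}\int_{\Pi_N}\mathcal E .$$

Choose $\eta$ with $C\eta=\theta^2/8$. The assertion follows for large $N$. □

**Proof of Theorem 2.**

Let $\Gamma_k$ and $\eta_k$ be given by Lemma 6 for $\theta_k=1/(100k)$. Regard $\Gamma_k$ as a function on $\mathbb R^d$ that depends only on the first three coordinates.

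For $1\le k\le j$, choose disjoint cubes $Q_{jk}\subset Q'$ of side $\ell_j=1/(6j^3)$. This is possible because the sides add up to less than $1/3$. Let $x_{jk}$ be the lower corner of the concentric cube of side $\ell_j/2$. Let $\chi_{jk}$ be a rescaled fixed smooth cutoff, supported in $Q_{jk}$ and equal to 1 near the smaller cube. With $\lambda_j=\ell_j/(12\cdot2^j)$, the smaller cube contains

$$x_{jk}+\lambda_j\left(\Pi_{2^j}\times[0,1]^{d-3}\right). \tag{9}$$

The derivatives of order $m$ of $\chi_{jk}(x)\Gamma_k((x-x_{jk})/\lambda_j)$ are bounded by $C_{k,m}\lambda_j^{-m-1}$. Put $\beta_k=1/\max(1,C_{k,0},\dots,C_{k,k})$ and

$$g(x)=\sum_{j\ge1}\sum_{k\le j}\beta_k2^{-j^2}\chi_{jk}(x)\,\Gamma_k\left(\frac{x-x_{jk}}{\lambda_j}\right).$$

For each $m$, $\sup_k\beta_kC_{k,m}<\infty$ and $\sum_jj2^{-j^2}\lambda_j^{-m-1}<\infty$. So $g$ is $C^\infty$, and it has compact support.

Fix $k$, and take $\psi$ from Lemma 5 with $\eta=\eta_k$. Let $j$ be the least integer with $N=2^j\ge2\log_2(1/h)$. For large $n$ we have $j\ge k$, $N\le4\log_2(1/h)$ and $|\nabla\psi|\le h^{-2}\le2^N$.

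Put $\psi^*(y)=\psi(x_{jk}+\lambda_jy)$. On the set (9), $L_g\psi$ and $D^2g$ are obtained from $L_{\Gamma_k}\psi^*$ and $D^2\Gamma_k$ by multiplying by the same factor $\beta_k2^{-j^2}\lambda_j^{-2}$. Apply Lemma 6 for each value of the last $d-3$ coordinates. This gives

$$\int_{Q'}\left(|L_g\psi|-\eta_k|D^2g|\right)_+\ge\beta_k2^{-j^2}\lambda_j^{d-2}e^{-12\theta_kN}\ge h^{70\theta_k+\mathrm o(1)},$$

because $j=\mathrm O(\log\log(1/h))$ and $48/\log2<70$.

Since $70\theta_k<1$, Lemma 5 yields $\|b\|_Q\ge h^{2+71\theta_k}$ for large $n$. As $k$ is arbitrary, the bias bound follows. By Proposition 1(i), for every $\varepsilon'>0$ and large $n$,

$$IMSE\ge h^{4+\varepsilon'}+\frac c{nh^d}\ge c\,n^{-(4+\varepsilon')/(d+4+\varepsilon')}.$$

Taking $\varepsilon'$ small gives the second bound. □

**Proof of Proposition 3.**

Replace $\mu$ by the measure $w1_U\,dy$. Lemma 1 then holds with 1 in place of $f$, and the bias of $\hat g_{GM}$ equals $R/[K]+\mathrm O(n^{-1/d})$. Its variance has exact order $(nh^d)^{-1}$, because $|A_i|\asymp1/n$ and the weights obey the ratio bound used in Lemma 1.

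The bias arguments of Proposition 1(ii), now with $w=e^\phi$, of Theorem 1(iii) and of Lemma 5 apply unchanged to $R/[K]$. The additional squared error is $\mathrm O(n^{-1})$ for $d=2$ and $\mathrm O(n^{-2/3})$ for $d=3$. These are negligible against $n^{-5/7}$ and, for small $\varepsilon$, against $n^{-4/7-\varepsilon}$. □

## BIBLIOGRAPHY

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer-Verlag, Berlin.

Boroumand, F., Shakeri, M. T., Kordzakhia, N., Salehi, M. and Doosti, H. (2021). "Tilted nonparametric regression function estimation". arXiv:2102.02381.

Briane, M., Milton, G. W. and Treibergs, A. (2014). "Which electric fields are realizable in conducting materials?". *ESAIM Math. Model. Numer. Anal.*, **48**, 307–323.

D'Acunto, D. and Kurdyka, K. (2021). "Bounding the length of gradient trajectories". *Ann. Polon. Math.*, **127**, 13–50.

Delicado, P. and del Río, M. (1997). "Weighted nonparametric regression". *Commun. Statist.-Theory and Meth.*, **26**, 2983–2998.

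Doosti, H. and Hall, P. (2016). "Making a non-parametric density estimator more attractive, and more accurate, by data perturbation". *J. Roy. Statist. Soc.*, Ser. B, **78**, 445–462.

Hall, P. and Turlach, B. A. (1999). "Reducing bias in curve estimation by use of weights". *Comput. Statist. Data Anal.*, **30**, 67–86.

Livšic, A. N. (1971). "Homology properties of Y-systems". *Math. Notes*, **10**, 758–763.

Rosenblatt, M. (1952). "Remarks on a multivariate transformation". *Ann. Math. Statist.*, **23**, 470–472.

Smale, S. (1967). "Differentiable dynamical systems". *Bull. Amer. Math. Soc.*, **73**, 747–817.

Stone, C. J. (1982). "Optimal global rates of convergence for nonparametric regression". *Annals of Statistics*, **10**, 1040–1053.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math.*, **1834**. Springer-Verlag, Berlin.

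Yoon, S., Park, F. C., Yun, G. S., Kim, I. and Noh, Y.-K. (2023). "Variational weighting for kernel density ratios". *Advances in Neural Information Processing Systems*, **36**. arXiv:2311.03001.
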